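\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\spr}{spr}
\newcommand{\col}{{\rm c}}

\begin{document}

\title{A Dimension-Free Small-Gain Theorem for Discrete-Time Coherent Quantum Networks with Analytic Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The small-gain theorem certifies that a classical feedback network forgets its initial state, however many components it has. This paper proves a counterpart for discrete-time bosonic networks with coherent feedback, whose signals are noncommuting operators. The networks consist of a stable linear quantum system and scalar nonlinear elements, such as $\sin$ and $\tanh$, whose derivatives have Fourier transforms with an exponential moment. We show that the classical $H^\infty$ condition gives exponential input-to-state convergence, in a Fourier distance between states, once the Lipschitz constant is increased by an explicit term. This term is $O((\hbar\tau)^{1/3})$ for small $\hbar\tau$, where $\hbar$ is the effective Planck constant and $\tau$ is determined by the decay rate and diagonal scaling used in the condition. The number of modes enters neither the condition nor the constants of the estimate. The input fields may be in any state of bounded energy, including states entangled over time. We apply the theorem to coherent interconnections of two subsystems, to quantum echo-state networks, and to a classical limit that is uniform in time and network size. An example shows that the dependence on $\hbar$ cannot be removed.
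\end{abstract}

\begin{IEEEkeywords}
Convergent dynamics; Small-gain; Coherent quantum feedback; Circle criterion; Reservoir computing.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ driven} system is convergent if its long-run behavior is determined by its input alone \cite{pavlov,tran}. For a linear system in feedback with Lipschitz nonlinearities, the standard test is the incremental small-gain theorem, or the circle criterion derived from it \cite{zames}. The test involves only the $H^\infty$ norm of the linear part. It therefore benefits from cancellations among the couplings and remains useful for large, densely connected networks.

Such networks are the basic object of reservoir computing, where convergence is known as the echo-state property. An echo-state network (ESN) with activation $\tanh$ and weight matrix $A$ has this property if $\sigma_{\max}(A)<1$ \cite{jaeger}. Quantum reservoirs have been proposed both with qubits \cite{fujii} and with bosonic modes \cite{nokkala}. Chen and Nurdin \cite{CN} proved a small-gain theorem for convergent systems and used it to connect ESNs, and also quantum reservoirs, in feedback. Their quantum subsystems exchange ensemble averages. They point out that general quantum interconnections lie outside their framework. In coherent feedback \cite{NY} the subsystems exchange quantum fields, and it is not clear that classical gains say anything about convergence.

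Two lines of work bear on this question. In control theory, D'Helon and James \cite{DJ} proved a quantum small-gain theorem, and \cite{PUJ,petersen} give $H^\infty$ conditions for linear quantum systems with non-quadratic Hamiltonian perturbations. These results establish mean-square boundedness, which does not compare two solutions. In mathematical physics, return to equilibrium under weak anharmonic perturbations has been proved by estimating Dyson series \cite{maassen,MGB,konenberg}, and similar Fourier conditions on the potential yield commutator bounds for anharmonic lattices \cite{NRSS}. Estimates of this type take absolute values term by term. For an ESN they lead to a condition on the matrix $(|A_{ij}|)$, which for $n$ neurons with dense random weights forces $\sigma_{\max}(A)=O(n^{-1/2})$.

This paper proves a small-gain theorem for convergence that keeps the $H^\infty$ norm (Theorem~\ref{thm:main}). It applies to discrete-time linear bosonic systems in coherent feedback with scalar nonlinear elements from an analytic class. Quantization enters through an explicit addition to the Lipschitz constant, which vanishes with $\hbar$ and does not depend on the size of the network or on the state of the inputs. For instance, the quantum version of a $\tanh$ ESN of any size is convergent if
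\begin{equation}\label{eq:intro}
\sigma_{\max}(A)\,\big(1+(16\hbar/\pi^2)^{1/3}\big)^3<1 .
\end{equation}
To our knowledge, no earlier convergence condition for nonlinear bosonic networks is both expressed through singular values and independent of dimension.

The classical proof does not carry over. The derivative of a function of an operator multiplies a perturbation from both sides, by factors that differ from one element to the next, and this does not preserve Euclidean norms of operator-valued signals. Even the commutator of a function of position with a function of momentum is not controlled by their Lipschitz constants \cite{frank}. We start instead from an exact sum over paths, in which each nonlinear element displaces the later ones by an amount proportional to $\hbar$. We expand these displacements in finite differences and bound all mixed differences together by induction on time. The Fourier representation of the nonlinearity goes back to \cite{maassen,MGB}. Our way of bounding multiple sums by products of operator norms is an operator-valued relative of the method of Mingo and Speicher \cite{MS}.

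We then derive a coherent version of the loop-gain condition $\gamma_1\gamma_2<1$ for small $\hbar$, and explicit conditions for quantum ESNs. We show that a correction depending on $\hbar$ is necessary. Finally, for coherent-state inputs we bound the gap between the quantum and classical responses uniformly in time and network size.

\textbf{Notation.} We write $\iota=\sqrt{-1}$. The symbol $\|\cdot\|$ stands for the norm of a vector or the operator norm, $\sigma_{\max}$ for the largest singular value, $\spr$ for the spectral radius and $\langle\cdot\rangle$ for quantum expectation. For a transfer matrix $H$ with poles in $|\zeta|<\lambda$, put $\|H\|_\lambda=\max_{|\zeta|=\lambda}\sigma_{\max}(H(\zeta))$. The \emph{column norm} of a finite array of bounded operators is
\[
\|(Z_\alpha)_\alpha\|_\col=\sup_{\|\psi\|=1}\Big(\sum_\alpha\|Z_\alpha\psi\|^2\Big)^{1/2}.
\]
Applying a scalar matrix $N$ to the index $\alpha$ increases this norm by at most the factor $\sigma_{\max}(N)$.

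\section{Systems and stability concepts}
This section describes the networks, their nonlinearities (Def.~\ref{def:class}) and the convergence property (Def.~\ref{def:uisc}).

The memory of a network consists of $m$ bosonic modes. Their positions and momenta, called quadratures, form a vector $x$ with $[x_i,x_j]=\iota\hbar J_{ij}$, where $J$ is the standard symplectic matrix of the appropriate size. At each time $k$ the network receives new field modes with quadratures $w(k)$, obeying the same relations. Let $z=Cx+Dw$ be a vector of $n$ commuting quadratures. One step applies the gate
\begin{equation}\label{eq:gate}
\exp\Big(-\frac{\iota}{\hbar}\sum_{j=1}^nV_j(z_j)\Big)
\end{equation}
and then a linear symplectic transformation, after which $m$ modes are kept and the others leave. With $\phi_j=V_j'$ and $\phi(z)=(\phi_j(z_j))_j$, the Heisenberg equations are
\begin{equation}\label{eq:sys}
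\begin{cases}
x(k+1)=Fx(k)+Ew(k)+B\phi(z(k)),\\
\hspace{1.8em}z(k)=Cx(k)+Dw(k).
\end{cases}
\end{equation}
The real matrices satisfy
\begin{equation}\label{eq:PR}
\begin{gathered}
FJF^\top+EJE^\top=J,\qquad CJC^\top+DJD^\top=0,\\
B=FJC^\top+EJD^\top,
\end{gathered}
\end{equation}
and we always assume \eqref{eq:PR} as part of \eqref{eq:sys}. A classical signal $u(k)$ is applied by replacing $w(k)$ with $w(k)+u(k)$. When $\phi$ varies on the scale $1$, the number $1/\hbar$ is roughly the number of quanta needed to make it nonlinear. Put
\[
R(\zeta)=(\zeta I-F)^{-1},\qquad G(\zeta)=CR(\zeta)B .
\]

\begin{definition}\label{def:class}
Let $\mu$ be a positive measure on $\mathbb R$ with $\int e^{r|\omega|}d\mu<\infty$ for some $r>0$, and let $0<\ell\le\mu(\mathbb R)$. The nonlinearity $\phi$ is of \emph{class $(\ell,\mu)$} if each $\phi_j$ is the sum of a linear and a bounded real function, $|\phi_j'|\le\ell$, and
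\[
\phi_j'(s)=\int f_j(\omega)e^{\iota\omega s}\,d\mu(\omega),\qquad |f_j|\le1 .
\]
The \emph{quantum gain} of the class is the function
\begin{equation}\label{eq:qgain}
\hat\ell(\delta)=\inf_{r>0}\Big\{\ell+\int(e^{r|\omega|}-1)\,d\mu+\frac{4\delta\,\mu(\mathbb R)}{\ell\,r^2}\Big\}.
\end{equation}
\end{definition}

Taking $r=\delta^{1/3}$ gives $\hat\ell(\delta)=\ell+O(\delta^{1/3})$ as $\delta\to0$. If $\mu$ is concentrated at $0$, so that $\phi$ is affine, then $\hat\ell\equiv\ell$. Every component of $x(k)$ and $z(k)$ is a linear combination of initial and field quadratures plus a bounded self-adjoint operator.

An \emph{input} $\Sigma$ is a consistent family of density operators for the fields on finite time intervals, with $\sup_k\langle w(k)^\top w(k)\rangle<\infty$. An \emph{initial condition} at $k_0$ is a joint state $\Omega$ of the memory and the fields at times $k\ge k_0$, with field marginal $\Sigma$ and finite energy $\langle x^\top x\rangle$. It determines the memory states $\rho(k)$ for $k\ge k_0$. We compare states by
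\begin{align*}
d_F(\rho,\overline\rho)&=\sup_{\xi\ne0}\frac{|{\rm Tr}((\rho-\overline\rho)e^{\iota\xi^\top x})|}{\|\xi\|},\\
d_W(\Omega,\overline\Omega)&=\sup_O|\langle O\rangle_\Omega-\langle O\rangle_{\overline\Omega}| .
\end{align*}
Here $O$ ranges over bounded operators on the memory and finitely many fields such that $\|O^h-O\|\le\|h\|$ for all $h$, where $O^h$ is the image of $O$ under the displacement $x\mapsto x+h$. These are versions of the Fourier distance of \cite{GTW} and the Wasserstein distance of \cite{RD}. The distance $d_F$ dominates the Euclidean distance between the means of $x$. If $\overline\Omega$ is $\Omega$ displaced by $h$, then $d_W\le\|h\|$. For a common input, $d_W$ is always finite (Lemma~\ref{lem:energy}).

The next definition adapts uniform input-to-state convergence, as used in \cite{CN}, to system~\eqref{eq:sys}.

\begin{definition}\label{def:uisc}
System~\eqref{eq:sys} is \emph{uniformly input-to-state convergent (UISC)} with rate $\lambda\in(0,1)$ and constant $K$ if the following hold for every input $\Sigma$.
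\begin{itemize}
\item[(i)] For each bounded signal $u$ there are reference states $\rho^*(k)$, $k\in\mathbb Z$, of bounded energy such that $\rho(k)\to\rho^*(k)$ in trace norm as $k_0\to-\infty$, for any initial conditions of bounded energy.
\item[(ii)] For any initial conditions $\Omega,\overline\Omega$ at $k_0$, any signals $u,\overline u$ and all $k\ge k_0$,
\end{itemize}
\begin{equation}\label{eq:uisc}
\begin{split}
d_F(\rho(k),\overline\rho(k))\le{}&K\lambda^{k-k_0}d_W(\Omega,\overline\Omega)\\
&+K\sum_{l=k_0}^{k-1}\lambda^{k-l}\|u(l)-\overline u(l)\| .
\end{split}
\end{equation}
\end{definition}

\section{A coherent small-gain theorem}
We first state the main theorem and then reduce it to a sensitivity bound (Theorem~\ref{thm:sens}).

\begin{theorem}\label{thm:main}
Consider system~\eqref{eq:sys} with $\phi$ of class $(\ell,\mu)$. Let $\spr(F)<\lambda<1$, let $\Lambda$ be diagonal with $I\le\Lambda\le\chi I$, and put
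\[
\gamma=\|\Lambda G\Lambda^{-1}\|_\lambda,\qquad \tau=\frac{\chi\lambda}{1-\lambda}.
\]
If $G(\zeta)=A/\zeta$ for a constant matrix $A$, one may take $\tau=\chi$ instead. Suppose that
\begin{equation}\label{eq:sg}
\gamma\,\hat\ell(\hbar\tau)<1 .
\end{equation}
Then the system is UISC with rate $\lambda$ and constant
\[
K=\Gamma+\frac{\chi\,\Gamma^2\,\hat\ell(\hbar\tau)}{1-\gamma\,\hat\ell(\hbar\tau)},
\]
where $\Gamma$ is the largest of the norms $\|\cdot\|_\lambda$ of $R$, $RB$, $RE$, $CR$ and $CRE+D$.
\end{theorem}

\begin{remark}
At $\hbar=0$, condition \eqref{eq:sg} is the classical condition $\gamma\ell<1$. Adding a linear function to $\phi_j$ only adds an atom at $0$ to $\mu$, and the opposite quadratic gate can be absorbed into the linear part without affecting \eqref{eq:PR}. The usual loop transformation is therefore available, and Theorem~\ref{thm:main} also gives a circle criterion for slope-restricted elements of this class.
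\end{remark}

Take $k_0=0$ and fix a finite time horizon. A \emph{site} is a pair $a=(l,j)$ of a time $t(a)=l$ and an element $j$. Write $z_a=z_j(l)$, $\phi_a=\phi_j$ and $f_a=f_j$. Eliminating $x$ from \eqref{eq:sys} gives
\begin{equation}\label{eq:volterra}
z_a=z_a^0+\sum_bG_{ab}\,\phi_b(z_b),
\end{equation}
where $z_a^0$ is affine in the initial and field quadratures. Here $G_{(k,i),(l,j)}=(CF^{k-l-1}B)_{ij}$ for $k>l$, and $G_{ab}=0$ otherwise. A \emph{target} is an operator $\xi^\top x(k)$ or $z_c$, written in the same way as
\begin{equation}\label{eq:target}
Y=Y^0+\sum_bg_b\,\phi_b(z_b).
\end{equation}
Let $\Pi(b)$ be the derivative of $Y$ with respect to a real number added to $z_b^0$, with $Y^0$ held fixed. Appendix~\ref{app:sens} shows that it exists in operator norm. Introduce the weights
\begin{gather*}
\varpi_{(l,j)}=\lambda^{-l}\Lambda_{jj},\\
\tilde G_{ab}=\varpi_aG_{ab}/\varpi_b,\qquad \tilde g_b=g_b/\varpi_b .
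\end{gather*}
The matrix $\tilde G$ is a finite section of the block Toeplitz operator with symbol $\Lambda G(\lambda e^{\iota\theta})\Lambda^{-1}$. Hence $\sigma_{\max}(\tilde G)\le\gamma$.

\begin{theorem}\label{thm:sens}
Under the hypotheses of Theorem~\ref{thm:main}, every target satisfies
\[
\big\|(\Pi(b)/\varpi_b)_b\big\|_\col\le\frac{\hat\ell(\hbar\tau)}{1-\gamma\,\hat\ell(\hbar\tau)}\,\|\tilde g\| .
\]
\end{theorem}

This bound is the main step and is proved in Appendix~\ref{app:sens}. It is an operator inequality, which is why the state of the fields plays no role.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y=\xi^\top x(k)$. Its coefficients $g_b$ at time $l<k$ form the row $\xi^\top F^{k-1-l}B$. Parseval's identity for $RB$ gives $\|\tilde g\|\le\lambda^k\Gamma\|\xi\|$.

A displacement $h$ of $x(0)$ adds $\xi^\top F^kh$ to $Y^0$ and $(Nh)_b$ to $z_b^0$, where $N$ has the block rows $CF^l$. The gradient of $Y$ with respect to $h$ is thus the array $(F^k)^\top\xi+N^\top\Pi$. Parseval's identity for $R$ and $CR$ gives $\sigma_{\max}(F^k)\le\lambda^k\Gamma$ and $\sigma_{\max}({\rm diag}(\varpi)N)\le\chi\Gamma$. For a displacement of $w(l)$ with $l<k$, the same argument with $RE$ and $CRE+D$ gives the bounds $\lambda^{k-l}\Gamma$ and $\chi\lambda^{-l}\Gamma$. By Theorem~\ref{thm:sens},
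\begin{equation}\label{eq:grad}
\begin{split}
\|\nabla_{x(0)}Y\|_\col&\le K\lambda^k\|\xi\|,\\
\|\nabla_{w(l)}Y\|_\col&\le K\lambda^{k-l}\|\xi\| .
\end{split}
\end{equation}
Displacements are unitary conjugations, so \eqref{eq:grad} also holds after any displacement. Integrate it along segments and use $\|e^{\iota Y}-e^{\iota Y'}\|\le\|Y-Y'\|$. For $O=e^{\iota Y}$ we obtain $\|O^h-O\|\le K\lambda^k\|\xi\|\|h\|$. Likewise, replacing $u$ by $\overline u$ changes $O$ by at most $K\|\xi\|\sum_l\lambda^{k-l}\|u(l)-\overline u(l)\|$. This proves \eqref{eq:uisc}.

For (i), write $\phi(z)=\Phi_0z+\phi_0(z)$ with $\Phi_0$ diagonal and $\phi_0$ bounded. Since $\sigma_{\max}(\Phi_0)\le\ell$ and $\gamma\ell<1$, the linear small-gain theorem gives $\spr(F+B\Phi_0C)<\lambda$. By Minkowski's inequality, solutions with bounded initial energy have energy bounded uniformly in $k$ and $k_0$. Two such solutions started before time $k_1$ define initial conditions at $k_1$, whose distance $d_W$ is uniformly bounded by Lemma~\ref{lem:energy}. By \eqref{eq:uisc}, their states at time $k$ are $O(\lambda^{k-k_1})$ apart in $d_F$. So the characteristic function of $\rho(k)$ has a limit as $k_0\to-\infty$, independent of the initial conditions. The states with energy below a given bound form a compact set in trace norm, and a state is determined by its characteristic function. This proves (i).
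\end{proof}

We now treat two subsystems $j=1,2$ of the form \eqref{eq:sys}. The field of subsystem $j$ is divided into two groups of modes, $v_j$ and $w_j$. Its memory contains a group of modes $y_j$ that do not appear on the right-hand sides of its own equations. These modes hold its output field for one step. The \emph{coherent interconnection} is
\begin{equation}\label{eq:loop}
v_1(k)=y_2(k),\qquad v_2(k)=y_1(k).
\end{equation}
Every mode is used by exactly one subsystem in each step, so the closed loop again has the form \eqref{eq:sys} and satisfies \eqref{eq:PR}.

Suppose that $\spr(F_j)<\lambda<1$ for $j=1,2$. Let $g_j^{z\phi},g_j^{zv},g_j^{y\phi},g_j^{yv}$ be upper bounds for the norms $\|\cdot\|_\lambda$ of the four transfer matrices from $\phi$ and $v$ to $z$ and $y$ in the linear part of subsystem $j$. If $\ell g_j^{z\phi}<1$, the classical bound on its gain from $v_j$ to $y_j$ is
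\[
\gamma_j=g_j^{yv}+\frac{\ell\,g_j^{y\phi}g_j^{zv}}{1-\ell g_j^{z\phi}} .
\]

\begin{corollary}\label{cor:two}
Let both nonlinearities be of class $(\ell,\mu)$. Suppose that $\ell g_j^{z\phi}<1$ for $j=1,2$ and that $\gamma_1\gamma_2<1$. Then there is $\hbar_0>0$, depending only on $\ell,\mu,\lambda$ and the eight bounds, such that the interconnection \eqref{eq:loop} is UISC with rate $\lambda$ whenever $\hbar\le\hbar_0$.
\end{corollary}

\begin{proof}
Since $g_1^{yv}g_2^{yv}<1$, the linear part of the closed loop has spectral radius below $\lambda$. For $e\in\mathbb R^2$, let $o$ solve $o_j=g_j^{yv}o_{3-j}+g_j^{y\phi}e_j$, and put $(Ne)_j=g_j^{z\phi}e_j+g_j^{zv}o_{3-j}$. This defines a nonnegative $2\times2$ matrix $N$ whose entries bound the norms of the blocks of the closed-loop $G$.

Suppose that $e\ge0$ and $\ell Ne\ge e$. Then $o\ge0$ and $(1-\ell g_j^{z\phi})e_j\le\ell g_j^{zv}o_{3-j}$, so $o_j\le\gamma_jo_{3-j}$. Hence $o=0$ and $e=0$. By the Perron--Frobenius theorem, $\spr(\ell N)<1$. A nonnegative matrix with spectral radius below one is diagonally similar to one of norm below one. Applying this similarity blockwise gives $\Lambda$ with $\gamma\ell<1$, where $\chi$ and the margin depend only on $\ell N$. Since $\hat\ell(\delta)\to\ell$ as $\delta\to0$, Theorem~\ref{thm:main} applies for small $\hbar$.
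\end{proof}

\section{Applications}
This section applies Theorem~\ref{thm:main} to quantum ESNs and to the classical limit.

\subsection{Quantum echo-state networks}
Let $x=(q,p)$ and $w=(Q,P)$ each consist of $n$ modes. For any real $n\times n$ matrix $A$, the choice $F=0$, $E=I$, $C=[A\ \ 0]$, $D=[0\ \ I]$, $B=[I\ \ 0]^\top$ satisfies \eqref{eq:PR}. It gives $p(k+1)=P(k)$ and
\begin{equation}\label{eq:esn}
q(k+1)=\phi\big(Aq(k)+P(k)\big)+Q(k).
\end{equation}
This is the ESN equation in which the input and the additive noise are conjugate quadratures of one field. Here $G(\zeta)=A/\zeta$.

\begin{corollary}\label{cor:esn}
Let the activation be $\sin$ or $\tanh$, and put $c_{\sin}=1$ and $c_{\tanh}=16/\pi^2$. Let $\Lambda$ be diagonal with $I\le\Lambda\le\chi I$. If
\[
\sigma_{\max}(\Lambda A\Lambda^{-1})\big(1+(c_\phi\chi\hbar)^{1/3}\big)^3<\lambda<1,
\]
then \eqref{eq:esn} is UISC with rate $\lambda$. The constant $K$ is bounded in terms of $\lambda$, $\chi$, $\hbar$ and the margin in this inequality.
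\end{corollary}

\begin{proof}
In both cases $\ell=\mu(\mathbb R)=1$. For $\sin$, the measure $\mu$ has mass $1/2$ at $\pm1$, and $\int e^{r|\omega|}d\mu=e^r\le(1-r/2)^{-2}$ for $r<2$. For $\tanh$ we have $d\mu=\omega\,d\omega/(2\sinh(\pi\omega/2))$, and for $r<\pi/2$,
\[
\int e^{r|\omega|}d\mu=\sum_{k\ge0}\frac{2}{((k+\frac12)\pi-r)^2}\le\Big(1-\frac{2r}\pi\Big)^{-2}.
\]
Therefore
\[
\hat\ell(\delta)\le\min_{0<s<1}\Big\{\frac1{(1-s)^2}+\frac{c_\phi\delta}{s^2}\Big\}=\big(1+(c_\phi\delta)^{1/3}\big)^3 .
\]
Apply Theorem~\ref{thm:main} with $\tau=\chi$. We have $\Gamma\le(1+\sigma_{\max}(A))/\lambda\le(1+\chi)/\lambda$.
\end{proof}

\begin{example}
Taking $\Lambda=I$ gives \eqref{eq:intro}. A $\tanh$ network of any size is thus UISC if $\sigma_{\max}(A)\le0.85$ and $\hbar=10^{-4}$, or if $\sigma_{\max}(A)\le0.5$ and $\hbar=10^{-2}$.

Next consider two ESNs with internal weights $A_j$ and nonzero feedback weights $A_j^{fb}$, connected as in \cite{CN}. Put $\alpha_j=\sigma_{\max}(A_j)<1$ and $\beta_j=\sigma_{\max}(A_j^{fb})$, with $\beta_1\le\beta_2$. A block scaling with $\chi=\sqrt{\beta_2/\beta_1}$ makes the two feedback norms equal. The quantum network is therefore UISC if
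\[
\spr\begin{bmatrix}\alpha_1&\beta_1\\ \beta_2&\alpha_2\end{bmatrix}\big(1+(c_\phi\chi\hbar)^{1/3}\big)^3<1 .
\]
At $\hbar=0$ this reads $\beta_1\beta_2<(1-\alpha_1)(1-\alpha_2)$, which is the condition of Chen and Nurdin.
\end{example}

\begin{remark}
The threshold in Corollary~\ref{cor:esn} tends to $1$ as $\hbar\to0$, and no dimension-free threshold can exceed $1$. Indeed, let all entries of $A$ equal $\sigma/n$ with $\sigma>1$. Use independent, identical, centered Gaussian field modes, squeezed so that $\sigma\langle\phi'(P_j)\rangle>1$. The bounded odd map $s\mapsto\langle\phi(\sigma s+P_j)\rangle$ then has fixed points $\pm s_*\ne0$. Start from coherent states with all $\langle q_j\rangle=s_*$ or all $\langle q_j\rangle=-s_*$. By the law of large numbers, $n^{-1}\sum_jq_j(k)\to\pm s_*$ in mean square for each $k$. So $d_F\ge(2s_*-o(1))\sqrt n$, while $d_W\le2s_*\sqrt n$.
\end{remark}

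The next result shows that the factor involving $\hbar$ cannot be replaced by any constant. The input combines the grid states of \cite{GKP} with the parity readout used in entangled interferometry \cite{BIWH}.

\begin{proposition}\label{prop:necessary}
Let $H$ be a Hadamard matrix of order $n$. Put $\hbar=4n/\pi$ and $A=\pi H/\hbar$, so that $\sigma_{\max}(A)=\pi^{3/2}/(2\sqrt\hbar)$. Then \eqref{eq:esn} with activation $\sin$ is not UISC for any rate and constant.
\end{proposition}

\begin{proof}
Split each position into its nearest point of $\hbar\mathbb Z^n$ and a remainder. This identifies $L^2(\mathbb R^n)$ with $l^2(\mathbb Z^n)\otimes L^2([-\hbar/2,\hbar/2)^n)$, and $e^{\iota P_j}$ becomes a lattice shift. Let $\psi_\delta$ be a smooth unit vector supported within $\delta$ of $0$. Let $e_+\in l^2(\mathbb Z^n)$ be a unit vector whose Fourier series is smooth and supported within $\delta$ of $0$. Put $\varsigma(\nu)=(-1)^{\nu_1+\dots+\nu_n}$ and $e_-=\varsigma e_+$. The Fourier series of $e_-$ is supported near $(\pi,\dots,\pi)$, so $e_-\perp e_+$ for small $\delta$. At every step supply an independent copy of the finite-energy state
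\[
2^{-1/2}\big(e^{-\iota\pi/4}e_++e^{\iota\pi/4}e_-\big)\otimes\psi_\delta .
\]
The gate is $\exp(\iota\hbar^{-1}\sum_j\cos((Aq)_j+P_j))$. It commutes with $q$, so successive positions form a Markov chain. For a given $q$ it acts only on the lattice factor of the field, so positions stay within $\delta$ of the lattice.

If $q$ is within $\delta$ of $\hbar\nu$, every $(Aq)_j$ equals $\pi\sum_i\nu_i+O(\delta)$ modulo $2\pi$. Since $n/\hbar=\pi/4$, the gate multiplies $e_\pm$ by $e^{\pm\iota\varsigma(\nu)\pi/4}$, up to $O(\delta)$. Up to a phase and $O(\delta)$, the new lattice state is $(e_++\varsigma(\nu)e_-)/\sqrt2$. This vector is supported on the points with the same parity as $\nu$.

Start from $\psi_\delta$ and from its displacement by $\hbar$ in $q_1$, so that $d_W\le\hbar$. For fixed $k$ and $\delta\to0$, the expectations of $\exp(\iota\pi\sum_jq_j(k)/\hbar)$ tend to $1$ and $-1$. Thus \eqref{eq:uisc} would give $2/(\pi\sqrt n)\le K\lambda^k$ for all $k$, which is impossible.
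\end{proof}

\subsection{A classical limit uniform in time and size}
Classical limits for coherent states, such as Hepp's \cite{hepp}, are usually stated for a fixed system and a finite time interval. Under \eqref{eq:sg} neither restriction is needed.

\begin{corollary}\label{cor:limit}
Assume the hypotheses of Theorem~\ref{thm:main}. Let the memory at time $0$ and all fields be in a product of coherent states. Let $z^{\rm cl}$ solve \eqref{eq:sys} with $x(0)$ and $w(k)$ replaced by their means. Then, for all $k\ge0$,
\begin{gather*}
{\rm Var}(\xi^\top x(k))\le\frac{\hbar K^2\|\xi\|^2}{1-\lambda^2},\\
n^{-1/2}\|\langle z(k)\rangle-z^{\rm cl}(k)\|\le K'\hbar,
\end{gather*}
where $K'$ depends only on $K,\lambda,\chi,\gamma,\ell,\mu$, $\sigma_{\max}(C)$ and $\sigma_{\max}(D)$.
\end{corollary}

\begin{proof}
After a displacement the state is the vacuum $\psi$. Let $Y=\xi^\top x(k)$, and let $\mathsf a$ run over the annihilation operators of all modes involved. The number operator is at least $1$ on $\psi^\perp$, so ${\rm Var}(Y)\le\sum_{\mathsf a}\|[\mathsf a,Y]\psi\|^2$. For a mode $(q,p)$ we have $[\mathsf a,Y]=\sqrt{\hbar/2}\,(\partial_qY+\iota\partial_pY)$. The first bound now follows from \eqref{eq:grad}.

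It follows that ${\rm Var}(z_a)=O(\hbar)$ uniformly in $a$. By Taylor's theorem, the numbers $e_a=\langle\phi_a(z_a)\rangle-\phi_a(\langle z_a\rangle)$ satisfy $|e_a|\le\frac12{\rm Var}(z_a)\int|\omega|d\mu$. Take expectations in \eqref{eq:volterra} and subtract the classical equation. On the sites with $t(a)\le k$ this gives
\[
(1-\gamma\ell)\,\big\|\big(\varpi_a(\langle z_a\rangle-z_a^{\rm cl})\big)_a\big\|\le\gamma\,\|(\varpi_ae_a)_a\| .
\]
The right side is at most $\gamma\chi\lambda^{-k}\sqrt{n/(1-\lambda^2)}\,\max_a|e_a|$. Keeping only time $k$ on the left gives the second bound.
\end{proof}

\section{Conclusion}
For discrete-time bosonic networks with nonlinearities of class $(\ell,\mu)$, every strict classical small-gain condition of the form $\gamma\ell<1$ remains sufficient for convergence when $\hbar$ is below a threshold. The threshold depends on the gain margin, decay rate, scaling and nonlinearity. It does not depend on the number of modes or on the input state. This carries the interconnection rule of \cite{CN} over to coherent feedback for these networks.

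The best dependence on $\hbar$ remains open. For large $\hbar$ and $\sin$ activation, Corollary~\ref{cor:esn} guarantees convergence for $\sigma_{\max}(A)$ of order $\hbar^{-1}$, while Proposition~\ref{prop:necessary} shows failure at order $\hbar^{-1/2}$. Our proof also uses the fact that a path visits each time at most once, and it does not give a continuous-time result.

\appendices
\section{}\label{app:sens}
We prove Theorem~\ref{thm:sens} through three lemmas. Lemma~\ref{lem:path} is an exact path formula. Lemmas~\ref{lem:exp} and~\ref{lem:sum} bound it in terms of mixed differences of the earlier signals.

Choose $r>0$ such that the expression in braces in \eqref{eq:qgain}, with $\delta=\hbar\tau$, has a value $\ell'$ with $\gamma\ell'<1$. Put
\[
\beta=\frac r2,\quad \epsilon=\frac{\ell}{\mu(\mathbb R)}\le1,\quad \kappa=\ell+\int(e^{2\beta|\omega|}-1)\,d\mu .
\]
Then $\ell'=\kappa+\hbar\tau/(\epsilon\beta^2)$, and hence
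\begin{equation}\label{eq:closing}
\gamma\kappa<1,\qquad \frac{\hbar\tau\gamma}{\epsilon\beta(1-\gamma\kappa)}\le\beta .
\end{equation}

For self-adjoint $Z$ and bounded self-adjoint $X$, Duhamel's formula gives
\begin{multline*}
\phi_b(Z+X)-\phi_b(Z)\\
=\int\!\!\int_0^1f_b(\omega)e^{\iota\theta\omega(Z+X)}Xe^{\iota(1-\theta)\omega Z}\,d\theta\,d\mu .
\end{multline*}
This difference has norm at most $\mu(\mathbb R)\|X\|$. It is continuously differentiable in $X$ in operator norm, because $\int|\omega|d\mu<\infty$. Since \eqref{eq:volterra} is a finite triangular system, targets are Lipschitz and continuously differentiable under bounded self-adjoint perturbations of its terms.

Replace each $\phi_a$ by $\phi_a+\eta_a$, with real parameters $\eta_a$. This only changes the gates \eqref{eq:gate}. We regard all operators as functions of $\eta$. Let $T_a^s$ be the shift $\eta_a\mapsto\eta_a+s$, and put $\Delta_a^s=T_a^s-id$ and $\partial_a=\partial/\partial\eta_a$. These operations commute, and $z_b$ depends on $\eta_a$ only if $t(a)<t(b)$.

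\begin{lemma}\label{lem:path}
For every target, $\Pi(a)=\sum_{L\ge1}\Pi_L(a)$ and $\partial_aY=\sum_{L\ge0}\Xi_L(a)$. Here $\Xi_0(a)=g_a$, and for $L\ge1$ we put $\Xi_L(a)=\sum_bG_{ba}\Pi_L(b)$ and
\begin{multline}\label{eq:path}
\Pi_L(a_1)=\sum_{a_2,\dots,a_L}g_{a_L}G_{a_La_{L-1}}\cdots G_{a_2a_1}\\
\times\int T_{a_1}^{s_1}\cdots T_{a_L}^{s_L}(X_1\cdots X_L)\prod_{l=1}^Ld\mu(\omega_l)\,d\theta_l,
\end{multline}
where $\theta_l\in[0,1]$, $s_l=-\hbar\theta_l\omega_l$ and $X_l=f_{a_l}(\omega_l)e^{\iota\omega_lz_{a_l}}$.
\end{lemma}

\begin{proof}
Only sites earlier than the target contribute. Let $\mathcal D_b[X]$ be the derivative of $Y$ when a multiple of $X$ is added to $\phi_b(z_b)$ in \eqref{eq:volterra} and \eqref{eq:target}, extended linearly to all bounded $X$. By Duhamel's formula it is an integral, against a finite measure, of terms $UXU'$ with unitary $U,U'$. The chain rule gives
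\begin{equation}\label{eq:chain}
\Pi(b)=\mathcal D_b[\phi_b'(z_b)],\qquad \partial_aY=g_a+\sum_bG_{ba}\Pi(b).
\end{equation}
By \eqref{eq:gate}, adding a real function $V$ to the potential at site $b$ replaces $Y$ with $e^{\iota V(z_b)/\hbar}Ye^{-\iota V(z_b)/\hbar}$. For linear $V$ this says
\[
T_b^{-\hbar\omega}Y=e^{-\iota\omega z_b}Ye^{\iota\omega z_b}.
\]
In particular, $e^{\iota\omega z_b}$ preserves the domain of $Y$ and has a bounded commutator with it. Now let $V(s)$ be a small multiple of $\sin\omega s$ or $\cos\omega s$, and differentiate with respect to the multiple. For $\omega\ne0$ we get
\begin{align*}
\mathcal D_b[e^{\iota\omega z_b}]&=\frac{[e^{\iota\omega z_b},Y]}{\hbar\omega}
=e^{\iota\omega z_b}\,\frac{Y-T_b^{-\hbar\omega}Y}{\hbar\omega}\\
&=e^{\iota\omega z_b}\int_0^1T_b^{-\hbar\theta\omega}\partial_bY\,d\theta .
\end{align*}
The first and last expressions also agree for $\omega=0$. Integrate against $f_b\,d\mu$ and iterate \eqref{eq:chain}. The iteration terminates because time increases along a path. It applies $T_{a_1}^{s_1}\cdots T_{a_{l-1}}^{s_{l-1}}$ to $X_l$. The remaining shifts do not change $X_l$, which gives \eqref{eq:path}.
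\end{proof}

Call a family of sites $(a_i)_{i\in I}$, with $I\subset\mathbb Z$ finite, \emph{spaced} if
\[
t(a_{i'})-t(a_i)\ge i'-i\qquad\text{whenever } i<i' .
\]
When $G(\zeta)=A/\zeta$ and we use $\tau=\chi$, we require equality here. We call this the \emph{delay case}. In both cases, subfamilies of spaced families are spaced, and so are paths with nonzero weight. Given real numbers $s_i$, write
\begin{gather*}
T_I=\prod_{i\in I}T_{a_i}^{s_i},\qquad \Delta_I=\prod_{i\in I}\Delta_{a_i}^{s_i},\\
\Theta_I=\prod_{i\in I}\epsilon\,e^{\beta|s_i|/\hbar}.
\end{gather*}
Let $\mathcal N$ be the collection of finite sets of negative integers. For nonempty $S\in\mathcal N$, let $M_t(S)$ be the least number such that
\begin{equation}\label{eq:M}
\big\|(\Delta_Sz_{a_0})_{(a_i)_{i\in S}}\big\|_\col\le M_t(S)\,\Theta_S
\end{equation}
for all $a_0$ with $t(a_0)\le t$, all $\eta$ and all $s_i$. In \eqref{eq:M} the site $a_0$ is fixed, and the array runs over the families that are spaced together with $a_0$. The Lipschitz property above shows that $M_t(S)$ is finite. We will prove
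\begin{equation}\label{eq:ind}
\sum_{\emptyset\ne S\in\mathcal N}M_t(S)\le\beta\qquad\text{for all }t\ge0 .
\end{equation}

We use two elementary facts. The first is the product rule
\begin{equation}\label{eq:leibniz}
\Delta_I(X_1\cdots X_L)=\sum\prod_{l=1}^LT_{S_{l+1}\cup\dots\cup S_L}\Delta_{S_l}X_l .
\end{equation}
The sum is over disjoint, possibly empty, sets $S_1,\dots,S_L$ with union $I$, and $l$ increases from left to right. For one difference this is telescoping, and the general case follows by repetition. Second, if $\|(Z(\alpha,\alpha'))_{\alpha'}\|_\col\le M$ for each $\alpha$, then for any vectors $\Phi(\alpha)$,
\begin{equation}\label{eq:fact}
\sum_{\alpha,\alpha'}\|Z(\alpha,\alpha')\Phi(\alpha)\|^2\le M^2\sum_\alpha\|\Phi(\alpha)\|^2 .
\end{equation}
The two facts fit together as follows. When the factors in \eqref{eq:leibniz} act on a vector from right to left, each difference introduces a new site index. Each shift involves only an index already present, and it merely changes $\eta$.

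\begin{lemma}\label{lem:exp}
In the setting of \eqref{eq:M}, the array $(\Delta_Se^{\iota\omega z_{a_0}})$ has column norm at most $M_t(S,\omega)\Theta_S$, where
\[
M_t(S,\omega)=\sum_{\mathcal P}\prod_{S'\in\mathcal P}|\omega|\,M_t(S')
\]
and $\mathcal P$ ranges over the partitions of $S$ into nonempty sets.
\end{lemma}

\begin{proof}
Fix the $s_i$ and write $z=z_{a_0}$. The operators $T_Iz-z$ are bounded uniformly in $\eta$. Expand each $T_Ie^{\iota\delta z}$ to first order by Duhamel's formula and take the alternating sum over $I\subseteq S'$. For nonempty $S'\subseteq S$ this gives
\[
\Delta_{S'}e^{\iota\delta z}=\iota\delta\int_0^1e^{\iota\theta\delta z}(\Delta_{S'}z)e^{\iota(1-\theta)\delta z}d\theta+O(\delta^2),
\]
uniformly in $\eta$. The two unitaries do not depend on the array indices, and there are finitely many indices. So this array has column norm at most $|\delta|M_t(S')\Theta_{S'}+O(\delta^2)$.

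Apply \eqref{eq:leibniz} to $e^{\iota\omega z}=(e^{\iota\omega z/N})^N$ and bound each term by \eqref{eq:fact}. Factors with an empty set are unitary. Each partition $\mathcal P$ arises from at most $N^{|\mathcal P|}$ terms. Letting $N\to\infty$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that the inequality in \eqref{eq:ind} holds for a given $t$. Then there are numbers $n_L(S)\ge0$, for $L\ge0$ and $S\in\mathcal N$, with $\sum_Sn_L(S)\le(\gamma\kappa)^L$ and the following property. For every target with $g_b=0$ for $t(b)>t$, all $\eta$ and all $s_i$,
\begin{multline}\label{eq:sum1}
\big\|\big(\varpi_{a_0}^{-1}\Delta_ST_{a_0}^{s_0}\,\Xi_L(a_0)\big)\big\|_\col\\
\le n_L(S)\,\|\tilde g\|\,e^{\beta|s_0|/\hbar}\,\Theta_S,
\end{multline}
where the array runs over all spaced families $(a_i)_{i\in S\cup\{0\}}$. Moreover, for $L\ge1$,
\begin{equation}\label{eq:sum2}
\big\|(\Pi_L(a)/\varpi_a)_a\big\|_\col\le\gamma^{L-1}\kappa^L\|\tilde g\| .
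\end{equation}
\end{lemma}

\begin{proof}
For $L=0$ take $n_0(\emptyset)=1$ and $n_0(S)=0$ otherwise. Let $L\ge1$. The path sites $a_1,\dots,a_L$ may be restricted to times at most $t$. Dividing by $\varpi_{a_0}$ turns the path weight into $\tilde g_{a_L}\tilde G_{a_La_{L-1}}\cdots\tilde G_{a_1a_0}$.

\textit{Step 1: Expansion.} Write
\[
\Delta_ST_{\{0,\dots,L\}}=\sum_{I\subseteq\{0,\dots,L\}}\Delta_{S\cup I}
\]
and apply \eqref{eq:leibniz}. On a path with nonzero weight, the whole family $(a_i)_{i\in S\cup\{0,\dots,L\}}$ is spaced, and $X_l$ does not depend on $\eta_{a_i}$ for $i\ge l$. The nonzero terms are therefore indexed by tuples $(S_1,\dots,S_L)$ of disjoint sets with $S_l\subset\{i:i<l\}$, such that the negative elements of their union form $S$. Put $I_l=(S_l\cup\dots\cup S_L)\cap\{i:i<l\}$. The operator in such a term is $Z_1\cdots Z_L$, where
\[
Z_l=T_{I_l\setminus S_l}\Delta_{S_l}X_l .
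\]
We set $Z_l=0$ unless $(a_i)_{i\in S_l\cup\{l\}}$ is spaced. This changes no entry of the array in \eqref{eq:sum1}, and we may now let the indices vary independently. By Lemma~\ref{lem:exp}, if $S_l\neq\emptyset$, the column norm of $Z_l$ over $(a_i)_{i\in S_l}$ is at most
\[
m_l=M_t(S_l-l,\omega_l)\,\Theta_{S_l},
\]
whatever the other indices are. If $S_l=\emptyset$, we have $\|Z_l\|\le m_l=1$.

\textit{Step 2: Summation over sites.} Fix a tuple, the integration variables and a unit vector $\psi$. Define arrays of vectors by
\[
\Phi_L=\tilde g_{a_L}\psi,\quad \Psi_l=Z_l\Phi_l,\quad \Phi_{l-1}=\sum_{a_l}\tilde G_{a_la_{l-1}}\Psi_l .
\]
The indices of $\Psi_l$ are $a_l$ and $(a_i)_{i\in I_l}$. Those of $\Phi_l$ are $a_l$ and $(a_i)_{i\in I_{l+1}\setminus\{l\}}$, where $I_{L+1}=\emptyset$. Give each array the Euclidean norm over all its indices.

By disjointness, $I_l$ is the disjoint union of $S_l$ and $I_{l+1}\setminus\{l\}$. So \eqref{eq:fact} gives $\|\Psi_l\|\le m_l\|\Phi_l\|$. If $l-1\notin I_l$, then $\Phi_{l-1}$ is obtained by applying $\tilde G^\top$ to one index of $\Psi_l$. If $l-1\in I_l$, we do the same and then keep only the entries in which the new index equals the existing index $a_{l-1}$. In both cases $\|\Phi_{l-1}\|\le\gamma\|\Psi_l\|$. Thus
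\begin{equation}\label{eq:product}
\|\Psi_1\|\le\gamma^{L-1}\|\tilde g\|\prod_{l=1}^Lm_l,\qquad\|\Phi_0\|\le\gamma\|\Psi_1\| .
\end{equation}

\textit{Step 3: Integration.} Let $U=S_1\cup\dots\cup S_L$. By disjointness, $\prod_l\Theta_{S_l}=\Theta_U$, and
\[
\Theta_U\le\Theta_S\,e^{\beta|s_0|/\hbar}\prod_{l\in U,\ l\ge1}\epsilon\,e^{\beta|\omega_l|}.
\]
Define
\begin{align*}
\mathsf m(\emptyset)&=\ell+\int(e^{\beta|\omega|}-1)\,d\mu,\\
\mathsf m(S')&=\int e^{\beta|\omega|}M_t(S',\omega)\,d\mu,\qquad \emptyset\ne S'\in\mathcal N .
\end{align*}
We claim that the integration over $(\omega_l,\theta_l)$ contributes a factor of at most $\mathsf m(S_l-l)$. There are three cases.
\begin{itemize}
\item If $S_l=\emptyset$ and $l\notin U$, these variables occur only in $Z_l$. We integrate them before Step~2. This replaces $Z_l$ by a shift of $\phi'_{a_l}(z_{a_l})$, and so replaces $m_l$ by $\ell\le\mathsf m(\emptyset)$.
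\item If $S_l=\emptyset$ and $l\in U$, integrating \eqref{eq:product} gives at most $\epsilon\int e^{\beta|\omega|}d\mu\le\mathsf m(\emptyset)$, because $\epsilon\mu(\mathbb R)=\ell$ and $\epsilon\le1$.
\item If $S_l\ne\emptyset$, integrating \eqref{eq:product} gives at most $\mathsf m(S_l-l)$, whether or not $l\in U$.
\end{itemize}
Hence \eqref{eq:sum1} holds with $n_L(S)=\gamma^L\sum\prod_l\mathsf m(S_l-l)$, summed over the tuples of Step~1.

\textit{Step 4: Summation over sets.} Dropping the disjointness of the blocks of a partition and using \eqref{eq:ind}, we get
\[
\sum_{S'\ne\emptyset}M_t(S',\omega)\le\sum_{k\ge1}\frac{(\beta|\omega|)^k}{k!}=e^{\beta|\omega|}-1 .
\]
Therefore $\sum_{S'\in\mathcal N}\mathsf m(S')\le\kappa$. A tuple determines $S$, so $\sum_Sn_L(S)\le(\gamma\kappa)^L$.

For \eqref{eq:sum2}, expand only $T_{\{1,\dots,L\}}$ in Step~1. Then $I_1=\emptyset$, and the same argument applies with the bound on $\Psi_1$ in \eqref{eq:product}.
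\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
We prove \eqref{eq:ind} by induction. Signals at time $0$ do not depend on $\eta$, so $M_0=0$. Assume the inequality for $t$, and take $Y=z_c$ with $t(c)\le t+1$. Then $\tilde g_b=\tilde G_{cb}/\varpi_c$, so $\|\tilde g\|\le\gamma/\varpi_c$, and Lemma~\ref{lem:sum} applies.

Let $S\in\mathcal N$ have largest element $-d$, and put $S'=(S\setminus\{-d\})+d\in\mathcal N$. Write $a=a_{-d}$ and $s=s_{-d}$. By Lemma~\ref{lem:path},
\[
\Delta_Sz_c=\sum_{L\ge0}\int_0^s\Delta_{S\setminus\{-d\}}T_a^{s'}\,\Xi_L(a)\,ds' .
\]
On a family that is spaced together with $c$ we have $t(c)-t(a)\ge d$, so $\varpi_a\le\chi\lambda^d\varpi_c$. Also,
\[
\int_0^{|s|}e^{\beta s'/\hbar}ds'\le\frac{\hbar}{\epsilon\beta}\,\Theta_{\{-d\}} .
\]
Shift all labels by $d$ and apply \eqref{eq:sum1}. The resulting bound does not depend on $c$, so
\begin{equation}\label{eq:rec}
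M_{t+1}(S)\le\frac{\hbar\chi\gamma}{\epsilon\beta}\,\lambda^d\sum_{L\ge0}n_L(S').
\end{equation}
The pair $(d,S')$ determines $S$. Summing over $d\ge1$ and $S'\in\mathcal N$, and using \eqref{eq:closing}, gives
\[
\sum_{S\ne\emptyset}M_{t+1}(S)\le\frac{\hbar\tau\gamma}{\epsilon\beta(1-\gamma\kappa)}\le\beta .
\]
In the delay case $t(c)-t(a)=d$, and every step of a path takes one unit of time. So only $L=d-1$ occurs in \eqref{eq:rec}. The sum over $d$ and $S'$ of $\lambda^dn_{d-1}(S')$ is at most $1/(1-\gamma\kappa)$, and the same bound holds with $\tau=\chi$. This proves \eqref{eq:ind}.

Thus \eqref{eq:sum2} holds for every target. Summing it over $L$ gives
\[
\big\|(\Pi(b)/\varpi_b)_b\big\|_\col\le\frac{\kappa\,\|\tilde g\|}{1-\gamma\kappa}\le\frac{\ell'\,\|\tilde g\|}{1-\gamma\ell'} .
\]
Letting $\ell'$ approach $\hat\ell(\hbar\tau)$ completes the proof.
\end{proof}

\section{}
\begin{lemma}\label{lem:energy}
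Let $\Omega$ be an initial condition with input $\Sigma$ and energy at most $\mathcal E$, and let $\rho_{\rm vac}$ be the vacuum state of the memory. Then
\[
d_W(\Omega,\rho_{\rm vac}\otimes\Sigma)\le\frac\pi2\sqrt{2m(\mathcal E+m\hbar)} .
\]
\end{lemma}

\begin{proof}
Let $O$ be as in the definition of $d_W$. Then each $[x_i,O]$ is bounded, with norm at most $\hbar$. Adjoin a second memory $\overline x$ in the vacuum. The Hamiltonian $H=x^\top J\overline x$ rotates $x$ into $-\overline x$ in time $\pi/2$. It conserves the total energy, which is at most $\mathcal E+m\hbar$. Along this rotation,
\begin{align*}
\Big|\frac{d}{d\theta}\langle O\rangle\Big|&=\frac1\hbar\Big|\sum_i\langle[x_i,O](J\overline x)_i\rangle\Big|\\
&\le\sum_i\langle\overline x_i^2\rangle^{1/2}\le\sqrt{2m(\mathcal E+m\hbar)} .
\end{align*}
The computation is valid when the number of quanta in the two memories is bounded. The general case follows by truncating this number, which does not increase the energy. Integrating over $[0,\pi/2]$ gives the claim.
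\end{proof}

\end{document}
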